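# SIGNAL DIMENSION OF STABLE LINEAR TIME-INVARIANT SOLVERS OF LINEAR ALGEBRAIC EQUATIONS OVER MULTI-AGENT NETWORKS

Claude

*Autonomous unpublished manuscript*

Let the columns of an equation $Ax=b$ with $m$ rows be divided among the agents of a network. This paper asks how many scalar signals an agent must receive. Consider any linear time-invariant algorithm whose coefficients depend continuously on the local data. Suppose that, on all solvable equations with orthonormal columns, it is stable and has relative error at most $1/2$ after some fixed time. We prove that if the agents outside a proper group hold $m-d$ columns, then the group must receive at least $\min\{d^2,m\}/32$ signals, on any network. Counting dimensions gives only $d$.

For square equations, an agent with at least $\sqrt m$ columns therefore needs $m/32$ signals. This matches, up to a constant factor, a known algorithm that also computes least squares solutions and verifies solvability. With one column per agent, the average is at least $\sqrt m/64$, although one signal suffices with periodic gains on a complete graph. The proof reduces the question to embedding a stably trivial vector bundle, and finds an obstruction in the stable homotopy groups of spheres.

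*Keywords:* multi-agent network, linear algebraic equation, solvability verification, signal dimension, stably trivial vector bundle

*Classification:* 15A06, 93A14, 93D20, 55R25, 55Q45

## 1. INTRODUCTION

A network can solve a linear algebraic equation by running a dynamical system in which each agent's gains depend only on its own part of the matrix. In the row-partitioned algorithms of [14, 17], each agent transmits an estimate of the whole unknown vector. Zeng and Cao [21] divided the matrix by columns, so that each agent computes only its own unknowns. Their linear time-invariant flow finds a least squares solution and tells every agent whether the equation is solvable. However, it feeds each agent $4m$ scalar signals, where $m$ is the number of rows, however few unknowns the agent owns.

One might attribute these long signals to solvability verification, for which each agent in [21] estimates the entire residual. Indeed, if $A$ is square and nonsingular, then one residual component per unknown is enough to define the correct equilibrium. Short signals are also known to suffice with time-varying compression [20]. This leaves open whether a time-invariant solver can use short signals once solvability is guaranteed.

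Existing lower bounds do not decide this. The bounds on communicated real numbers [12], bits [19] and matrix–vector products [7] concern total work, which a slow algorithm may spread over a long time. The closest earlier question is in mathematical economics, where stable adjustment processes are known to need more information than their equilibrium conditions [11, 15].

This paper shows that stability alone forces long signals, even for solvable equations with condition number one. The results concern linear time-invariant algorithms with continuous coefficients that satisfy the stability and uniform accuracy conditions of Assumption 3.1. The graph, the state dimensions, the gains and the settling time are arbitrary. There are three contributions.

1) If the agents outside a proper group hold $m-d$ columns, the group must receive at least $\min\{d^2,m\}/32$ signals. For every agent with $d\ge\sqrt m$, the signal dimension of [21] is thus optimal up to a constant factor, even when verification is not required. The same bound holds for transmitted signals when rows are distributed.

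2) For two agents, the least signal dimension of an agent is determined, up to its number of columns, by the least rank $g(m,d)$ of a trivial bundle containing a certain stably trivial bundle. The problem is therefore intrinsically topological.

3) We prove $g(m,d)\ge\min\{d^2,m\}/32$. The usual obstructions to such embeddings, the Stiefel–Whitney and Pontryagin classes, vanish here. Ours is a power of Toda's element $\beta_1$.

We do not determine the optimal order when $d$ is much smaller than $\sqrt m$. For square equations with one column per agent, the average signal dimension is only placed between orders $\sqrt m$ and $m$.

Several ingredients have precedents. Topological obstructions to time-invariant feedback, and their removal by periodic feedback, are due to Brockett [1] and Coron [5]. Vector bundles attached to linear systems and their families appear in [2, 13]. That null spaces need not have continuous bases is discussed in [3], and odd-primary stable homotopy is used to count stably trivial bundles in [4]. The device of attaching a cell through a map between spheres is familiar from Lusternik–Schnirelmann theory [10].

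Section 2 collects the topological facts used. Section 3 defines the algorithms and transforms the problem into one about bundles. Section 4 proves the lower bound. Section 5 gives examples, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

Write $\|\cdot\|$ for the Euclidean norm and its induced norm, and put
$$V_{m,q}=\{A\in\mathbb R^{m\times q}:A^{\mathrm T}A=I_q\}.$$
Trivial bundles are denoted by $\underline{\mathbb R}^r$ and $\underline{\mathbb C}^r$, and complex K-theory by $K(X)$. We use the following facts from [9].

- For compact $X$, a bundle over $X\times[0,1]$ has isomorphic restrictions to the two ends.
- Over a finite complex of dimension at most $2r$, a stably trivial complex bundle of rank $r$ is trivial.
- $\widetilde K(S^{2j})\cong\mathbb Z$, and the Hopf bundle $H$ satisfies $(H-1)^p=0$ in $K(\mathbb{CP}^{p-1})$.

Let $\omega$ be a real bundle of rank $r$ over a finite complex $X$. The Thom spectrum $X^{-\omega}$ has a cell of dimension $j-r$ for each $j$-cell of $X$. The zero section defines the *stable cohomotopy Euler class*
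$$e(\omega):X^{-\omega}\to S^0 .$$
It is natural under pullback, and it vanishes if $\omega$ has a nowhere zero section. For oriented $\omega$, its image in $H^0(X^{-\omega})\cong H^r(X)$ is the ordinary Euler class [6].

Let $\pi_j^s$ be the $j$th stable homotopy group of spheres. For a prime $p\ge5$, put
$$h=2p-2,\qquad \nu=ph-2 .$$

**Lemma 2.1.** (Toda [18], Serre [16])

1) For $0<j<p\nu$, the $p$-component of $\pi_j^s$ is zero unless $j\equiv-1\pmod h$ or
$$j=u\nu+2pv+\varepsilon(h-1),\qquad 0\le v<u\le p-1,\quad \varepsilon\in\{0,1\}. \tag{1}$$

2) The $p$-component of $\pi^s_\nu$ has order $p$. Its generator $\beta_1$ satisfies $\beta_1^k\ne0$ for $1\le k<p$.

3) The element $\beta_1$ is represented by a map $\beta:S^{2p-1+\nu}\to S^{2p-1}$ of finite order.

Parts 1) and 2) are taken from Toda's table, in which (1) is the degree of $\alpha_1^\varepsilon\beta_1^{u-v-1}\beta_{v+1}$. Part 3) follows from Serre's theorem that, for odd $j\ge3$, the double suspension $\pi_i(S^j)\to\pi_{i+2}(S^{j+2})$ is onto on $p$-components when $i\le p(j+1)-3$. For $i=j+\nu$, this condition is $j\ge2p-1$.

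## 3. PROBLEM FORMULATION

This section specifies the algorithms and relates their signal dimension to a vector bundle.

### 3.1. Distributed linear equation

There are $n\ge2$ agents. Agent $i$ knows $A_i\in\mathbb R^{m\times q_i}$, with $q_i\ge1$, and $b_i\in\mathbb R^m$. It must compute its block $x_i$ of the solution of
$$\sum_{i=1}^nA_ix_i=\sum_{i=1}^nb_i. \tag{2}$$
Put $A=[A_1,\dots,A_n]$, $b=\sum_i b_i$ and $q=\sum_iq_i\le m$. We require an algorithm to work only when $A\in V_{m,q}$ and $b\in\operatorname{range}(A)$.

A *linear time-invariant algorithm* has the form
$$
\begin{aligned}
\dot\xi_i&=F_i\xi_i+G_iw_i+E_ib_i, & x_i&=C_i\xi_i,\\
y_i&=H_i\xi_i+D_ib_i, & w_i&=\sum_{j=1}^nW_{ij}y_j\in\mathbb R^{r_i}.
\end{aligned}\tag{3}
$$
The matrices $F_i,G_i,E_i,C_i,H_i,D_i$ are continuous functions of $A_i\in V_{m,q_i}$, of arbitrary fixed sizes. The matrices $W_{ij}$ describe the network and do not depend on the data. We call $r_i$ the *signal dimension* of agent $i$.

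Dropping a subscript denotes the corresponding block matrix, so the closed-loop matrix is $M(A)=F+GWH$.

**Assumption 3.1.**

1) For every $A\in V_{m,q}$, the matrix $M(A)$ has no positive real eigenvalue.

2) There is $t_0$ with the following property. Let $A\in V_{m,q}$, $x^*\in\mathbb R^q$ and $j\in\{1,\dots,n\}$ be arbitrary. If $b_j=Ax^*$, the other $b_i$ are zero, and $\xi(0)=0$, then
$$\|x(t)-x^*\|\le\tfrac12\|x^*\|\quad\text{for all }t\ge t_0 .$$

**Remark 3.2.** Suppose that, for $A\in V_{m,q}$ and solvable data, all trajectories converge and $x(t)$ tends to the solution. Suppose also that $\dim\ker M(A)$ is constant. Then Assumption 3.1 holds.

To see this, note that the projection $\Pi(A)$ onto $\ker M(A)$ along $\operatorname{range}M(A)$ is continuous, and $M-\Pi$ is Hurwitz. By compactness, $e^{tM}-\Pi=e^{t(M-\Pi)}(I-\Pi)$ decays exponentially, uniformly in $A$. The constant forcing term lies in $\ker\Pi$, since trajectories converge. Hence the convergence is uniform.

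This covers every correct algorithm with Hurwitz $M(A)$. It also covers the algorithm of [21] on any connected undirected graph. There $W$ is the Kronecker product of the Laplacian with $I_{4m}$, and $\ker M(A)$ is the $2m$-dimensional consensus space of two auxiliary variables. That algorithm has $r_i=4m$.

### 3.2. Problem transformation

For $1\le d<m$, let $P_{m,d}$ be the rank $d$ bundle over $V_{m,m-d}$ whose fibre at $B$ is $\operatorname{range}(B)^\perp$. Define
$$g(m,d)=\min\{r:\ P_{m,d}\text{ embeds in }\underline{\mathbb R}^r\}.$$
Equivalently, $g(m,d)$ is the least number of continuous vector functions of $B$ that span $\ker B^{\mathrm T}$ for every $B$. Clearly $d\le g(m,d)\le m$. The columns of $B$ give
$$P_{m,d}\oplus\underline{\mathbb R}^{m-d}\cong\underline{\mathbb R}^m,$$
so the bundle is stably trivial.

For a nonempty proper set $I$ of agents, put
$$r_I=\sum_{i\in I}r_i,\qquad d_I=m-\sum_{j\notin I}q_j .$$
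When $A$ is square, $d_I$ is the number of columns held by $I$.

**Lemma 3.3.**

1) Every algorithm (3) satisfying Assumption 3.1 has $r_I\ge g(m,d_I)$.

2) If $n=2$, some algorithm (3) satisfying Assumption 3.1 has $r_1=g(m,m-q_2)+q_1$.

*Proof.* 1) Let $J$ be the complement of $I$, and fix $j\in J$. Give all of $b=Ax^*$ to agent $j$, and write the closed loop as $\dot\xi=M\xi+u$ with $\xi(0)=0$. For $s>0$,
$$\hat x(s):=s\int_0^\infty e^{-st}x(t)\,\mathrm dt=C(sI-M)^{-1}u .$$
Indeed, the two sides agree for large $s$, and both are analytic on $(0,\infty)$ by Assumption 3.1.

By compactness, $\|x(t)-x^*\|\le c_0\|x^*\|$ on $[0,t_0]$, with $c_0$ independent of $A$ and $x^*$. Thus
$$\|\hat x(s)-x^*\|\le\big(\tfrac12+sc_0t_0\big)\|x^*\|.$$
We can therefore fix $s_0>0$ such that
$$\|\hat x(s_0)-x^*\|<\|x^*\|\quad\text{for all }A\in V_{m,q},\ x^*\neq0. \tag{4}$$

Let $B\in V_{m,m-d_I}$ consist of the columns held by $J$. Every such $B$ extends to some $A\in V_{m,q}$. Partitioning by $I$ and $J$ gives
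$$M_{IJ}=G_IR,\qquad u_I=G_ISb,\qquad u_J=Ub,$$
where $R=W_{IJ}H_J$ and $S=W_{Ij}D_j$ have $r_I$ rows. The matrices $R,S,U$ and $M_{JJ}$ are continuous functions of $B$ alone. Define
$$Q(B,s)=\begin{bmatrix}sI-M_{JJ}\\-R\end{bmatrix}.$$

If $Q(B,s)\eta=0$, then $(\xi_I,\xi_J)=(0,\eta)$ satisfies $M\xi=s\xi$. So $Q(B,s)$ is injective for every $s>0$, and its cokernels form a bundle of rank $r_I$ over $V_{m,m-d_I}\times(0,\infty)$.

For large $s$, the upper block of $Q$ is invertible for all $B$. The last $r_I$ coordinates then trivialize the cokernel. By homotopy invariance, $\operatorname{coker}Q(\cdot,s_0)$ is trivial as well.

It remains to show that the bundle map
$$P_{m,d_I}\to\operatorname{coker}Q(\cdot,s_0),\qquad b\mapsto[(Ub,Sb)],$$
is injective. Suppose that $0\ne b\perp\operatorname{range}(B)$ and $(Ub,Sb)=Q(B,s_0)\eta$. Extend $B$ to $A\in V_{m,q}$ so that $b/\|b\|$ is a column held by $I$. Then $b=Ax^*$, with $x^*\neq 0$ supported on the unknowns of $I$. Moreover,
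$$(s_0I-M)\begin{bmatrix}0\\\eta\end{bmatrix}=\begin{bmatrix}-G_IR\eta\\(s_0I-M_{JJ})\eta\end{bmatrix}=u .$$
Hence $\hat x_I(s_0)=0$, which contradicts (4).

2) Put $g=g(m,m-q_2)$. By polar decomposition, an embedding in $\underline{\mathbb R}^g$ can be made isometric. This gives a continuous $\Phi(A_2)\in\mathbb R^{g\times m}$ with $\Phi^{\mathrm T}\Phi=I_m-A_2A_2^{\mathrm T}$. Consider
$$
\begin{aligned}
&\text{agent 1:}&&\dot v=-v+\Phi\eta,&&\dot x_1=-x_1+\zeta,\\
&\text{agent 2:}&&\dot\eta=-\eta+b_1+b_2,&&\dot\zeta=-\zeta+A_1^{\mathrm T}\Phi^{\mathrm T}v,\qquad x_2=A_2^{\mathrm T}\eta .
\end{aligned}
$$
Agent 1 receives $\Phi\eta$ and $\zeta$. It transmits $b_1$ and every product of an entry of $A_1$ with an entry of $v$. From these products, agent 2 forms $A_1^{\mathrm T}\Phi^{\mathrm T}v$ linearly. So the system has the form (3).

The system is a cascade with all eigenvalues equal to $-1$. Its outputs tend to $A_1^{\mathrm T}\Phi^{\mathrm T}\Phi b=A_1^{\mathrm T}b$ and $A_2^{\mathrm T}b$. Remark 3.2 now applies. □

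**Remark 3.4.** Part 1) remains true if the agents outside $I$ pool their data. It also holds in discrete time if $M(A)$ has no real eigenvalue greater than one. In that case one uses $s\in(1,\infty)$ and the mean $(1-s^{-1})\sum_{t\ge0}s^{-t}x(t)$.

## 4. LOWER BOUND

We construct a complex line bundle $\ell$ such that $\ell^{\oplus p}$ is stably trivial, although on the order of $p^2$ sections of $\ell$ are needed to avoid a common zero.

Fix a prime $p\ge5$, and put
$$k=\Big\lfloor\frac{2p-1}{3}\Big\rfloor,\qquad N=2p+\nu=2p^2-2 .$$
Then $3\le k\le p-2$ and $3k-1\le h$.

Let $L$ be the lens space obtained by dividing $S^{2p-1}\subset\mathbb C^p$ by the $p$th roots of unity. Let $\rho:S^{2p-1}\to L$ be the covering map. The space $L$ has one cell in each dimension from $0$ to $2p-1$. With $\beta$ as in Lemma 2.1, define
$$Y_1=L\cup_\rho e^{2p},\qquad X_1=L\cup_{\rho\circ\beta}e^{N}.$$
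Let $f:X_1\to Y_1$ be the identity on $L$ and the cone on $\beta$ on the last cell. It induces $\Sigma\beta:X_1/L\to Y_1/L$.

The space $Y_1$ is the $2p$-skeleton of the infinite lens space. It carries the standard complex line bundle $\lambda$, for which $\lambda^{\otimes p}$ is trivial. The reduction of $c_1(\lambda)^p$ generates $H^{2p}(Y_1;\mathbb F_p)\cong\mathbb F_p$ [8].

Finally, put
$$X=X_1^k,\qquad Y=Y_1^k,\qquad \phi=f\times\dots\times f:X\to Y,$$
$$\Lambda=\bigotimes_{j=1}^k\mathrm{pr}_j^*\lambda,\qquad \ell=\phi^*\Lambda .$$

**Lemma 4.1.** The manifold $L$ is stably parallelizable, and over $X$,
$$\ell^{\oplus p}\oplus\underline{\mathbb C}^{p^2}\cong\underline{\mathbb C}^{p^2+p}. \tag{5}$$

*Proof.* Put $\sigma=\lambda-1$. On $L$, the bundle $\lambda$ is pulled back from $\mathbb{CP}^{p-1}$, so $\sigma^p=0$ in $K(L)$. Hence
$$0=(1+\sigma)^p-1=p\sigma\Big(1+\sum_{j=2}^{p-1}\frac1p\binom pj\sigma^{j-1}\Big)\quad\text{in }K(L).$$
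The last factor is a unit, so $p\sigma=0$ in $K(L)$. Since $TL\oplus\underline{\mathbb R}\cong\lambda^{\oplus p}|_L$, the first assertion follows.

By exactness, $p\sigma\in\widetilde K(Y_1)$ comes from $\widetilde K(Y_1/L)=\widetilde K(S^{2p})$. The map
$$(\Sigma\beta)^*:\widetilde K(S^{2p})\to\widetilde K(S^N)\cong\mathbb Z$$
is zero because $\beta$ has finite order. Therefore $pf^*\sigma=0$.

Let $r$ be $p^2$ or $p^2+p$. Then $(f^*\lambda)^{\oplus r}$ is stably trivial, and it is trivial because $\dim X_1\le2r$.

If $\ell'$ and $\ell''$ are line bundles and $(\ell')^{\oplus r}$ is trivial, then
$$(\ell'\otimes\ell'')^{\oplus r}\cong(\ell')^{\oplus r}\otimes\ell''\cong(\ell'')^{\oplus r}.$$
Applying this to the $k$ factors of $\ell$ shows that $\ell^{\oplus p^2}$ and $\ell^{\oplus(p^2+p)}$ are both trivial. This gives (5). □

Let $c:X_1\to X_1/L=S^N$ be the collapse map, and define the stable map
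$$\theta=\beta_1\circ c:X_1\to S^{2p}.$$

**Lemma 4.2.** The smash power $\theta^{\wedge k}:X_1^{\wedge k}\to S^{2kp}$ is nonzero in the $p$-local stable homotopy category.

*Proof.* All spaces and maps in this proof are stable and localized at $p$. We first replace $X_1$ by a complex with three cells.

Since $L$ is stably parallelizable, the Pontryagin–Thom construction gives $\mu:S^{2p-1}\to L$ of degree one. The map $\rho-p\mu$ then has degree zero.

Let $\iota:L^{(2)}\to L$ be the inclusion of the $2$-skeleton. Apart from the base point, the cells of $L/L^{(2)}$ have dimension at least $3$. Also, $\pi_j^s$ vanishes at $p$ for $0<j\le2p-4$. By the Atiyah–Hirzebruch spectral sequence, the Hurewicz map
$$\pi^s_{2p-1}(L/L^{(2)})\to H_{2p-1}(L/L^{(2)})$$
is therefore injective. It follows that $\rho-p\mu=\iota\tau$ for some $\tau:S^{2p-1}\to L^{(2)}$.

Since $p\beta_1=0$, and since $\beta_1$ commutes with all stable maps,
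$$\rho\circ\beta_1=\iota\circ\tau\circ\beta_1=\iota\circ(\beta_1\wedge1_{L^{(2)}})\circ\Sigma^\nu\tau. \tag{6}$$
Put $Z=\Sigma^\nu(L^{(2)}\cup_\tau e^{2p})$. By (6), there is a map of mapping cones $\gamma:Z\to X_1$ such that $c\gamma$ is the collapse onto the top cell of $Z$. The cells of $Z$ have dimensions $N$, $N-h$ and $N-h-1$.

Let $T=Z^{\wedge k}$, and let $T'\subset T$ consist of all cells but the top one. In the exact sequence
$$[\Sigma T',S^{2kp}]\longrightarrow[S^{kN},S^{2kp}]\longrightarrow[T,S^{2kp}],$$
the nonzero element $\beta_1^k$ is sent to $\pm\,\theta^{\wedge k}\circ\gamma^{\wedge k}$. It suffices to prove that the first group is zero.

A cell of $T'$ has dimension $kN-ah-a'$, where $1\le a\le k$ and $0\le a'\le a$. By induction over cells, it is enough to show that $\pi_j^s$ vanishes at $p$ for all
$$j=k\nu+1-ah-a'. \tag{7}$$
Such a $j$ satisfies $0<j<k\nu$ and
$$-j\equiv2k-1+a'\pmod h,\qquad 3\le2k-1+a'\le3k-1\le h. \tag{8}$$
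In particular, $j\not\equiv-1\pmod h$.

Suppose that $j$ has the form (1). Then $j<k\nu$ gives $u\le k-1$, and so
$$-j\equiv2(u-v)+\varepsilon\pmod h,\qquad 2\le2(u-v)+\varepsilon\le2k-1 .$$
Comparison with (8) forces $a'=0$, $u=k-1$, $v=0$ and $\varepsilon=1$. Equating (1) and (7) now gives
$$ah=\nu+2-h=(p-1)h.$$
This contradicts $a\le k\le p-2$. By Lemma 2.1, all the groups in question vanish. □

**Lemma 4.3.** Any $kp$ continuous sections of $\ell$ have a common zero.

*Proof.* Let $\omega=\Lambda^{\oplus kp}$. Its real rank is $2kp=\dim Y$. Thus $Y^{-\omega}$ has one cell of dimension zero, and all its other cells have negative dimension. Consequently,
$$e(\omega)=e_0\,c_Y$$
for some integer $e_0$, where $c_Y$ is the collapse onto the top cell.

Write $z_j$ for the reduction of $\mathrm{pr}_j^*c_1(\lambda)$ modulo $p$. The ordinary Euler class of $\omega$, modulo $p$, is
$$(z_1+\dots+z_k)^{kp}=(z_1^p+\dots+z_k^p)^k=k!\,z_1^p\cdots z_k^p\ne0 .$$
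So $p$ does not divide $e_0$.

The map $\phi$ sends the complement of the open top cell of $X$ into the corresponding subcomplex of $Y$. On the characteristic discs of the top cells, it is the product of $k$ cones on $\beta$. The bundle $\omega$ is trivial when pulled back to the target disc. Hence the induced map between the top spheres of the Thom spectra is $\pm\beta_1^k$. By naturality,
$$e(\ell^{\oplus kp})=\pm e_0\,\beta_1^k\circ c_X, \tag{9}$$
where $c_X:X^{-\phi^*\omega}\to S^{k\nu}$ is the collapse onto the top cell.

By Lemma 4.1, $\phi^*\omega$ is stably trivial. A stable trivialization identifies $X^{-\phi^*\omega}$ with $\Sigma^{-2kp}X_+$, compatibly with subcomplexes. Up to suspension and the factor $\pm e_0$, the class (9) then becomes
$$X_+\longrightarrow X_1^{\wedge k}\xrightarrow{\ \theta^{\wedge k}\ }S^{2kp}.$$
The first map has a stable section, because $(X_1)_+\simeq X_1\vee S^0$ stably. The second is nonzero at $p$ by Lemma 4.2, and $e_0$ is a unit at $p$. Thus $e(\ell^{\oplus kp})\ne0$, and $\ell^{\oplus kp}$ has no nowhere zero section. □

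These lemmas give the required bound for the bundle.

**Theorem 4.4.** Let $1\le d<m$.

1) If $p\ge5$ is a prime with $2p\le d$ and $2p^2\le m-d$, then
$$g(m,d)>p\Big\lfloor\frac{2p-1}3\Big\rfloor .$$

2) In all cases, $g(m,d)\ge\frac1{32}\min\{d^2,m\}$.

*Proof.* 1) Regard (5) as an isomorphism of real bundles, and add trivial summands:
$$\big(\ell^{\oplus p}\oplus\underline{\mathbb R}^{d-2p}\big)\oplus\underline{\mathbb R}^{m-d}\cong\underline{\mathbb R}^m .$$
Orthonormalizing the image of the last summand defines a map $B:X\to V_{m,m-d}$ with
$$B^*P_{m,d}\cong\ell^{\oplus p}\oplus\underline{\mathbb R}^{d-2p}.$$
Hence $\ell$ embeds in $\underline{\mathbb R}^{g(m,d)}$ as a real bundle. Projecting the coordinate vectors onto $\ell$ gives $g(m,d)$ sections without a common zero. Lemma 4.3 gives $g(m,d)>kp$.

2) Put $t=\min\{d,\sqrt m\}$. If $d\ge m/2$ or $t<10$, the claim follows from $g(m,d)\ge d$.

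Otherwise, let $p$ be the largest prime not exceeding $t/2$. Then $p\ge5$, and $p>t/4$ by Bertrand's postulate. Moreover, $2p\le d$ and $2p^2\le m/2\le m-d$. Since $k\ge(2p-2)/3\ge p/2$, part 1) gives
$$g(m,d)>p^2/2>t^2/32. \qquad\square$$

We can now state the main result.

**Theorem 4.5.** Let an algorithm (3) satisfy Assumption 3.1.

1) Every nonempty proper set $I$ of agents has
$$r_I\ge\max\Big\{d_I,\ \tfrac1{32}\min\{d_I^2,m\}\Big\}.$$

2) If $m-q+q_i\ge\sqrt m$, then $r_i\ge m/32$. For such an agent, the least possible signal dimension on any connected undirected graph lies between $m/32$ and $4m$.

3) If $q=m$, $n\ge3$, and every agent holds $m/n$ columns, then
$$\frac1n\sum_{i=1}^nr_i\ge\frac1{64}\min\Big\{m,\frac{m^{3/2}}n\Big\}.$$

*Proof.* Part 1) follows from Lemma 3.3 and Theorem 4.4. Part 2) is the case $I=\{i\}$, with the upper bound from Remark 3.2.

For part 3), put $t=\lceil n/\sqrt m\rceil$. Since $m\ge n\ge3$, we have $t\le\lceil\sqrt n\rceil<n$. Any $t$ agents hold at least $\sqrt m$ columns, so together they receive at least $m/32$ signals. Averaging over all sets of $t$ agents shows that the mean of the $r_i$ is at least $m/(32t)$. Finally, $t\le2\max\{1,n/\sqrt m\}$. □

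The result transfers to the row partition. Let agent $i$ know the equations $A_i^{\mathrm T}z=c_i$ and run
$$\dot\xi_i=F_i\xi_i+G_i\sum_jW_{ij}y_j+E_ic_i,\qquad y_i=H_i\xi_i,\qquad z_i=C_i\xi_i\in\mathbb R^m, \tag{10}$$
with $\xi(0)=0$ and coefficients continuous in $A_i$. Let $c$ be the vector obtained by stacking the $c_i$.

**Corollary 4.6.** Suppose that (10) satisfies Assumption 3.1 1). Suppose also that, for some $t_0$,
$$\|A^{\mathrm T}z_j(t)-c\|\le\tfrac12\|c\|$$
for all $A\in V_{m,q}$, all $c$, all $j$ and all $t\ge t_0$. Then the lower bounds of Theorem 4.5 hold for the transmitted dimensions $\dim y_i$.

*Proof.* Write $z_j(t)=T_j(t)c$. Consider the algorithm (3) with $D=0$ and with
$$(F^{\mathrm T},H^{\mathrm T},C^{\mathrm T},G^{\mathrm T},E^{\mathrm T},W^{\mathrm T})\quad\text{in place of}\quad(F,G,E,H,C,W).$$
Its closed-loop matrix is $M^{\mathrm T}$, its signal dimensions are $\dim y_i$, and it maps $b_j$ to $T_j(t)^{\mathrm T}b_j$. Since
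$$\|T_j(t)^{\mathrm T}A-I_q\|=\|A^{\mathrm T}T_j(t)-I_q\|,$$
it satisfies Assumption 3.1. □

Some nonlinear algorithms are covered too.

**Corollary 4.7.** In (3), replace each agent's three linear maps by $C^1$ maps that vanish at the origin and whose Jacobians there are continuous in $A_i$. Suppose that, for every $A\in V_{m,q}$:

- the origin is locally exponentially stable when all $b_i=0$;
- for all sufficiently small solvable data, the output from the zero initial state tends to the solution of (2).

Then the lower bounds of Theorem 4.5 hold.

*Proof.* The linearization at the origin has the form (3) and is Hurwitz. By the implicit function theorem, small data give a $C^1$ branch of equilibria, and these attract the trajectory from the origin. Along this branch, the output equals $x^*$ when $b_j=Ax^*$ and the other $b_i$ vanish. Differentiating at $x^*=0$ shows that the linearization has the correct steady state. Remark 3.2 applies to it. □

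**Remark 4.8.** Some restriction on nonlinear algorithms is necessary. An agent could transmit the entries of $A_i$ as constant signals and receive only its finished block $x_i$. The vanishing condition in Corollary 4.7 excludes this.

## 5. EXAMPLES

Three algorithms on the complete graph show where the obstruction comes from.

(i) *Full residual.* Let $w_i=Ax-b$ and $\dot x_i=-A_i^{\mathrm T}w_i$. This gradient flow has $r_i=m$. For every $A$, it converges to a least squares solution, and the limit of $w_i$ tells agent $i$ whether (2) is solvable. For the agents in Theorem 4.5 2), a guarantee of solvability and perfect conditioning saves at most a factor of $32$.

(ii) *A known approximation.* Fix $\bar A\in V_{m,m}$, and let
$$w_i=\bar A_i^{\mathrm T}(Ax-b),\qquad \dot x_i=-w_i.$$
Here $r_i=q_i$. For every nonsingular $A$, the only equilibrium is $A^{-1}b$, and it is exponentially stable when $\|A-\bar A\|<1$. Thus Theorem 4.5 cannot be obtained by examining only equilibria, or only a small neighbourhood of one matrix.

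(iii) *Periodic gains.* Let $u(t)$ run cyclically through the $m$ coordinate vectors, spending unit time on each. In the spirit of [20], set
$$w(t)=\sum_ju(t)^{\mathrm T}(A_jx_j-b_j),\qquad \dot x_i=-A_i^{\mathrm T}u(t)\,w(t).$$
Each agent sends and receives one scalar. For $A\in V_{m,q}$ and $b=Ax^*$, the error $\delta=x-x^*$ satisfies
$$\frac{\mathrm d}{\mathrm dt}\|\delta\|^2=-2\big(u(t)^{\mathrm T}A\delta\big)^2 .$$
If $\|\delta\|$ does not decrease over a period, then $\delta$ is constant and $A\delta=0$, so $\delta=0$. The period map is therefore a strict contraction, uniformly on the compact set $V_{m,q}$. So time invariance cannot be dropped from Theorem 4.5.

For a numerical instance, take $102$ agents with $202$ columns each, so that $m=q=20604$. Algorithms (i), (ii) and (iii) give each agent $20604$, $202$ and $1$ signals, respectively. By Lemma 3.3 and Theorem 4.4 1) with $p=101$, any algorithm (3) satisfying Assumption 3.1 must give every agent at least $6768$ signals.

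## 6. CONCLUSIONS

This paper studied linear time-invariant solvers with continuous coefficients that are stable and uniformly accurate on solvable equations with orthonormal columns. For these solvers, the dimension count $d$ on the signals received by a group improves to $\min\{d^2,m\}/32$. When $d\ge\sqrt m$ for a single agent, this has the optimal order, and least squares computation with solvability verification costs only a constant factor more.

The optimal order for smaller $d$ remains open. For two agents, Lemma 3.3 shows that finding it is equivalent to finding the order of $g(m,d)$.

## REFERENCES

[1] R. W. Brockett: Asymptotic stability and feedback stabilization. In: Differential Geometric Control Theory, Birkhäuser, Boston 1983, pp. 181–191.

[2] R. Bumby, E. D. Sontag, H. J. Sussmann, and W. Vasconcelos: Remarks on the pole-shifting problem over rings. J. Pure Appl. Algebra *20* (1981), 113–127.

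[3] R. H. Byrd and R. B. Schnabel: Continuity of the null space basis and constrained optimization. Math. Programming *35* (1986), 32–41.

[4] H. Chatham, Y. Hu, and M. Opie: Enumerating stably trivial vector bundles with higher real K-theory invariants. Preprint, 2024.

[5] J.-M. Coron: Global asymptotic stabilization for controllable systems without drift. Math. Control Signals Systems *5* (1992), 295–312.

[6] M. Crabb and I. James: Fibrewise Homotopy Theory. Springer, London 1998.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] A. Hatcher: Algebraic Topology. Cambridge University Press, Cambridge 2002.

[9] D. Husemoller: Fibre Bundles. Third edition. Springer, New York 1994.

[10] N. Iwase: Ganea's conjecture on Lusternik–Schnirelmann category. Bull. London Math. Soc. *30* (1998), 623–634.

[11] J. S. Jordan: The informational requirements of local stability in decentralized allocation mechanisms. In: Information, Incentives, and Economic Mechanisms, University of Minnesota Press, Minneapolis 1987.

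[12] Z.-Q. Luo and J. N. Tsitsiklis: On the communication complexity of distributed algebraic computation. J. ACM *40* (1993), 1019–1047.

[13] C. Martin and R. Hermann: Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. SIAM J. Control Optim. *16* (1978), 743–755.

[14] S. Mou, J. Liu, and A. S. Morse: A distributed algorithm for solving a linear algebraic equation. IEEE Trans. Automat. Control *60* (2015), 2863–2878.

[15] D. G. Saari and C. P. Simon: Effective price mechanisms. Econometrica *46* (1978), 1097–1125.

[16] J.-P. Serre: Groupes d'homotopie et classes de groupes abéliens. Ann. of Math. *58* (1953), 258–294.

[17] G. Shi, B. D. O. Anderson, and U. Helmke: Network flows that solve linear equations. IEEE Trans. Automat. Control *62* (2017), 2659–2674.

[18] H. Toda: $p$-primary components of homotopy groups IV. Compositions and toric constructions. Mem. Coll. Sci. Univ. Kyoto Ser. A *32* (1959), 297–332.

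[19] S. S. Vempala, R. Wang, and D. P. Woodruff: The communication complexity of optimization. arXiv:1906.05832.

[20] L. Wang, Z. Ren, D. Yuan, and G. Shi: Distributed solvers for network linear equations with scalarized compression. arXiv:2401.06332.

[21] X. Zeng and K. Cao: Computation of linear algebraic equations with solvability verification over multi-agent networks. Kybernetika *53* (2017), 803–819.
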